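# Completing the Square for Rank Reversals: Short Proofs of the Phase Boundary, Optimal Memory, and Transfer Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data drift, the length of the training window can decide which of two models forecasts better. Song and Ding (2026) explain this through a score decomposition, a complexity phase boundary, an optimal-memory equation for ridge regression, and transfer bounds for trees and neural networks. We give a shorter, self-contained proof of all four results, with no added hypotheses and no loss in constants. The main step writes the memory-dependent risk as its minimum plus an explicit weighted square. The optimal memory, the winning interval of the complex model, and the stability of the optimum all follow from this identity. It also sharpens the stability bound.

## 1 Introduction

A long training window averages out noise but lags behind a moving target (Pesaran and Timmermann, 2007; Inoue et al., 2017). Models pay these two costs at different rates, so their ranking can change with the window (Capponi et al., 2025). Song and Ding (2026), cited below as SD, make the change quantitative. We ask two questions about their theory: (1) What calculation do its results share? (2) How much of the drift model and of each architecture does the proof need?

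SD do not single out one theorem. Their main result is the sequence of Propositions 1–4, with an accompanying ridge risk bound and four architecture bounds, and we prove all of it. Theirs is the only earlier proof of this sequence that we know. It is elementary, but it treats each risk curve, estimator, and architecture separately.

We shorten it in three steps. First, we complete the square. For $F(h)=C+V/h+Kh+Wh^2$ with $V,W>0$, and the positive root $h_*$ of $2Wh^3+Kh^2=V$,

$$
\boxed{F(h)=F(h_*)+\Big(W+\frac{V}{h\,h_*^2}\Big)(h-h_*)^2.}\tag{1}
$$

Second, we center the regression at the middle of the training window. Curvature, design imbalance, misspecification, and noise then form one residual vector, which the proof never has to take apart. Third, we treat trees and neural encoders as compositions of maps and bound all of them with one recursion.

Our contributions are:

- **A short proof at full strength.** Three lemmas, each proved in a few lines, give every result. We use no lemma of SD.
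- **Two sharper conclusions.** We obtain an optimal localization of the trained model's memory around an interior surrogate optimum. We also show that, without a cross term, the cube-root rule errs by less than one third of an observation.

## 2 Related Work

**Score decompositions.** Murphy (1988) splits a squared-error skill score into correlation and bias terms. Krogh and Vedelsby (1995) show that an ensemble improves on its average member by the spread of the members. SD's score identity combines these two effects. Its proof was already short, and we claim no improvement there.

**Ridge risk and window length.** Hsu et al. (2012) review the fixed-design bias–variance analysis of ridge regression, and they separate error sources by the triangle inequality. Inoue et al. (2017) select rolling windows under time-varying parameters, and Singh (2026) derives a cube-root law for exponential forgetting. We reduce SD's ridge analysis to the fixed-design calculation, using the classical fact that a moving average lags a linear trend by about half its window.

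**Optimization by completing the square.** Inventory theory has a tradition of minimizing costs such as $V/h+Kh$ algebraically (Cárdenas-Barrón, 2001; Omar et al., 2010). Identity (1) is that device with a quadratic term added, or equivalently a Taylor expansion with an exact remainder. We use the remainder to handle optimization and perturbation together.

**Error propagation.** Summing local errors through Lipschitz maps is standard in numerical analysis (Hairer et al., 1993) and in network perturbation bounds (Neyshabur et al., 2018). SD run this induction for individual models. We state it once and keep their one-step estimates, except for softmax, where we argue through log-odds. The softmax inequality also follows from a sharper total-variation bound of Cohen and Fausti (2023).

## 3 Forecast Risk and Training Memory

We state the results in SD's order and prove them in Appendix A. The memory $h$ is the number of training observations. All expectations are conditional on the pre-fit information, which includes the design and any frozen feature map. We call a quantity *fixed* if this information determines it. Second moments are finite throughout.

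### 3.1 Score decomposition

Let $\mathbf y\ne0$ be a vector of outcomes, and let $\mathbf p_1,\dots,\mathbf p_M$ be replicate forecasts with mean $\bar{\mathbf p}$. Write $\operatorname E_m$ for the average over replicates. Alignment, aggressiveness, and instability are

$$
a=\frac{\langle\mathbf y,\bar{\mathbf p}\rangle}{\|\mathbf y\|\|\bar{\mathbf p}\|},\qquad
g=\frac{\|\bar{\mathbf p}\|}{\|\mathbf y\|},\qquad
u=\frac{\operatorname E_m\|\mathbf p_m-\bar{\mathbf p}\|^2}{\|\mathbf y\|^2},
$$

with $a=0$ if $\bar{\mathbf p}=0$. After scaling the forecasts by $\gamma$, the mean out-of-sample $R^2$ is $\mathcal S(\gamma)=1-\operatorname E_m\|\gamma\mathbf p_m-\mathbf y\|^2/\|\mathbf y\|^2$.

**Proposition 1 (score and optimal scale).** With $c=ag$ and $q=g^2+u$,

$$
\mathcal S(\gamma)=2\gamma c-\gamma^2q,\qquad\text{so}\qquad \boxed{\mathcal S(1)=2ag-g^2-u.}\tag{2}
$$

If $q>0$, the unique maximizer on a nonempty closed interval is its point nearest to $c/q$. The unconstrained maximum is $c^2/q$. The same formulas with $u=0$ describe the ensemble forecast $\bar{\mathbf p}$.

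### 3.2 Phase boundary

Let $k=0$ index a simple class and $k=1$ a complex class. Suppose their risks satisfy $|\mathcal L_k(h)-F_k(h)|\le r_k(h)$, where

$$
F_k(h)=C_k+V_k/h+K_kh+W_kh^2.\tag{3}
$$

The constant $C_k$ collects approximation error and static bias. Put $\Delta_0=C_0-C_1$. Put $\Delta V=V_1-V_0$, and define $\Delta K$ and $\Delta W$ likewise. The complexity cost is $\phi(h)=\Delta V/h+\Delta Kh+\Delta Wh^2$.

**Proposition 2 (phase boundary).**

(a) If $\Delta_0>\phi(h)+r_0(h)+r_1(h)$, then $\mathcal L_1(h)<\mathcal L_0(h)$. If $\Delta_0<\phi(h)-r_0(h)-r_1(h)$, then $\mathcal L_1(h)>\mathcal L_0(h)$.

(b) Let $\Delta V,\Delta W>0$. Then $\phi$ is strictly convex on $h>0$. It attains its minimum $\phi_{\min}$ only at the positive root $h_{\rm cost}$ of $2\Delta Wh^3+\Delta Kh^2=\Delta V$.

- If $\Delta_0<\phi_{\min}$, then $F_1>F_0$ everywhere.
- If $\Delta_0=\phi_{\min}$, then $F_1\ge F_0$, with equality only at $h_{\rm cost}$.
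- If $\Delta_0>\phi_{\min}$, then $P(h)=\Delta Wh^3+\Delta Kh^2-\Delta_0h+\Delta V$ has two positive roots, and $F_1<F_0$ exactly between them.

When $\Delta K=0$, we have $h_{\rm cost}=(\Delta V/(2\Delta W))^{1/3}$ and $\phi_{\min}=3\cdot2^{-2/3}(\Delta V)^{2/3}(\Delta W)^{1/3}$.

### 3.3 Ridge risk and optimal memory

Index the training pairs $(x_j,y_j)$ by their lag $j=1,\dots,h$. The fixed vectors $x_j$ may be raw predictors or frozen features. Let the fixed vectors $\beta$ and $\dot\beta$ be the current coefficient and its drift per period. For a penalty $\lambda>0$, set

$$
S=\frac1h\sum_jx_jx_j^\top,\qquad A=(S+\lambda I)^{-1},\qquad G=AS,\qquad \mu=\frac{h+1}2.
$$

The ridge estimator is $\widehat\beta=A\,h^{-1}\sum_jx_jy_j$. Define the mid-window coefficient and the residual vector

$$
\bar\beta=\beta-\mu\dot\beta,\qquad w=\frac1h\sum_jx_j(y_j-x_j^\top\bar\beta).
$$

For a fixed matrix $\mathsf M\succeq0$, write $\langle v,v'\rangle_{\mathsf M}=v^\top\mathsf Mv'$. The risk is $\mathcal E(h)=\operatorname E\|\widehat\beta-\beta\|_{\mathsf M}^2$, and its components are

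$$
B=\|(I-G)\beta\|_{\mathsf M}^2,\qquad Q=\|G\dot\beta\|_{\mathsf M}^2,\qquad J=\langle(I-G)\beta,G\dot\beta\rangle_{\mathsf M},
$$

$$
\rho=\|A\operatorname Ew\|_{\mathsf M},\qquad V=\kappa\sigma^2\operatorname{tr}(\mathsf MASA).
$$

Here $\sigma^2$ is the noise variance and $\kappa$ is a dependence factor, which may vary with $h$. For $\mathsf M=S$, the trace is the effective dimension $\operatorname{tr}[S^2(S+\lambda I)^{-2}]$.

**Proposition 3 (ridge risk and optimal memory).**

(a) The risk is exactly

$$
\mathcal E(h)=\|(I-G)\beta+\mu G\dot\beta-A\operatorname Ew\|_{\mathsf M}^2+\operatorname{tr}\big(\mathsf MA\operatorname{Var}(w)A\big).\tag{4}
$$

If $\operatorname{Var}(w)\preceq\kappa\sigma^2S/h$, then for all $\eta,\zeta>0$,

$$
\begin{aligned}
\mathcal E(h)&\le(\sqrt B+\mu\sqrt Q+\rho)^2+V/h\\
&\le(1+\eta)(1+\zeta)B+(1+\eta)(1+\zeta^{-1})\mu^2Q+(1+\eta^{-1})\rho^2+V/h.
\end{aligned}\tag{5}
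$$

(b) Suppose that $S,\mathsf M,\beta,\dot\beta,\lambda,\kappa\sigma^2$ do not vary with $h$, that $\rho=0$, and that $\operatorname{Var}(w)=\kappa\sigma^2S/h$. Then $\mathcal E(h)=B+2\mu J+\mu^2Q+V/h$. If $V,Q>0$, this expression has a unique minimizer over real $h>0$, determined by

$$
\boxed{V/h_*^2=J+\tfrac{h_*+1}{2}\,Q.}\tag{6}
$$

For given $V$ and $Q$, the minimizer strictly decreases in $J$. The cube-root rule $h_{\rm cube}=(2V/Q)^{1/3}$ satisfies $h_{\rm cube}/h_*\to1$ when $h_*\to\infty$ and $J/(h_*Q)\to0$. If $J=0$, then $h_*^2(h_*+1)=2V/Q$ and $0<h_{\rm cube}-h_*<1/3$.

**Relation to SD's notation.** SD assume $y_j=x_j^\top(\beta-j\dot\beta+r_{t,j})+b_{t,j}+\varepsilon_j$. The curvature terms $r_{t,j}$ and approximation residuals $b_{t,j}$ are fixed, and $b_{t,j}=0$ for plain ridge. Substitution gives

$$
w=\underbrace{\tfrac1h\textstyle\sum_jx_j(x_j^\top r_{t,j}+b_{t,j})}_{q_{t,h}}-\underbrace{\tfrac1h\textstyle\sum_j(j-\mu)x_jx_j^\top}_{H_h}\,\dot\beta+\underbrace{\tfrac1h\textstyle\sum_jx_j\varepsilon_j}_{z}.
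$$

Thus $\operatorname{Var}(w)$ is their score variance, $\rho$ is their remainder, and $Q$ is their $D^2$. Part (a) contains both their ridge result and their frozen-feature result.

### 3.4 Transfer bounds for trees and neural networks

Let $f$ be a trained forecast, $f^0$ its surrogate, and $m$ the current conditional mean. In a common $L^2$ evaluation norm, put

$$
\mathcal L=\operatorname E\|f-m\|^2,\qquad \mathcal L^0=\operatorname E\|f^0-m\|^2,\qquad \delta^2=\operatorname E\|f-f^0\|^2.
$$

Each quantity may depend on the class $k$ and the memory $h$.

**Proposition 4 (transfer).**

(a) We have $|\mathcal L-\mathcal L^0|\le2\delta\sqrt{\mathcal L^0}+\delta^2$.

(b) Suppose $|\mathcal L_k^0-F_k|\le r_k$ and $|\mathcal L_k-\mathcal L_k^0|\le\epsilon_k$. Then Proposition 2(a) holds for the trained models with $r_k+\epsilon_k$ in place of $r_k$.

(c) Fix one class with $V,W>0$. Suppose $|\mathcal L-F|\le\bar\epsilon$ on an interval $\mathcal H\subseteq[1,\infty)$, as holds when $r+\epsilon\le\bar\epsilon$ there. Let $s$ be the point of $\overline{\mathcal H}$ nearest to the positive root of $2Wh^3+Kh^2=V$. Then $s$ uniquely minimizes $F$ on $\overline{\mathcal H}$, and every minimizer $\widehat h$ of $\mathcal L$ on $\mathcal H$ satisfies

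$$
\boxed{\Big(W+\frac{V}{\widehat h\,s^2}\Big)(\widehat h-s)^2\le2\bar\epsilon.}\tag{7}
$$

In particular, $|\widehat h-s|\le\sqrt{2\bar\epsilon/W}$, which is SD's bound.

We next bound the transfer error for each architecture. A network forecasts $f=\theta^\top\varphi$ from a feature vector $\varphi$ computed on inputs $x_1,\dots,x_L$. A superscript $0$ marks the surrogate. We write $e_X$ for a bound on $\|X-X^0\|$, in Euclidean norm for vectors and operator norm for matrices. All assumed network bounds are fixed and hold almost surely, uniformly over evaluation inputs. Assume $\|\theta\|\le R_{\rm out}$, and put $\Gamma(\chi)=\sum_{i=0}^{L-1}\chi^i$.

**Proposition 5 (architecture bounds).** Each network below satisfies $\delta\le e_\theta R+R_{\rm out}E$.

- **RNN.** Let $s_\ell=\psi(\mathsf Ws_{\ell-1}+\mathsf Ux_\ell)$, $s_0=0$, and $\varphi=s_L$, where $\psi$ is 1-Lipschitz and $\psi(0)=0$. Assume $\|x_\ell\|\le B_x$, $\|\mathsf W\|,\|\mathsf W^0\|\le\chi$, and $\|\mathsf U^0\|\le b$. Take
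$$R=bB_x\Gamma(\chi),\qquad E=\Gamma(\chi)(e_{\mathsf W}R+e_{\mathsf U}B_x).$$

- **LSTM.** Let $c_\ell=\mathsf f\odot c_{\ell-1}+\mathsf i\odot\tilde c$ and $s_\ell=\mathsf o\odot\tanh c_\ell$, starting from zero, with $\varphi=s_L$. The gates $\mathsf f,\mathsf i,\mathsf o\in[0,1]^p$ and the candidate $\tilde c\in[-1,1]^p$ depend on the previous state and the current input. Their movements $e_{\mathsf f},e_{\mathsf i},e_{\mathsf o},e_{\tilde c}$ are measured at a common state and input. Assume $\|\mathsf f\|_\infty\le\rho_f<1$ in both networks, and that the trained update of $(s,c)$ is $\varrho$-Lipschitz. With $E_c=e_{\mathsf f}/(1-\rho_f)+e_{\mathsf i}+e_{\tilde c}$, take
$$R=\sqrt p,\qquad E=\Gamma(\varrho)(2E_c+e_{\mathsf o}).$$

- **One-block Transformer.** Let $\varphi=O[z_1;\dots;z_N]$, with heads $z_r=\sum_\ell\operatorname{softmax}(\xi_r)_\ell\,v_{r\ell}$. Assume $\|v_{r\ell}^0\|\le B_v$ and $\|O\|,\|O^0\|\le N_O$. Let $e_v$ and $e_\xi$ bound the movement of each value vector and each logit. Take
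$$R=\sqrt N\,N_OB_v,\qquad E=\sqrt N\,\big[e_OB_v+N_O(e_v+B_ve_\xi)\big].$$

For trees, we bound the risk gap directly.

- **Boosted trees.** The greedy algorithm makes a bounded number of decisions. Each selects the option of largest empirical gain among finitely many splits and the option to stop. The surrogate runs the same algorithm but selects by $\operatorname E\widehat G_i$, where $\widehat G_i$ is the empirical gain computed from the surrogate's own residuals. Its topology is therefore fixed. Assume that each surrogate decision has margin at least $\Delta_{\rm split}>0$, that at most $N_{\rm gain}$ gains occur in total, and that each satisfies
$$\Pr(|\widehat G_i-\operatorname E\widehat G_i|\ge\vartheta)\le2e^{-c_Gh\vartheta^2/b_G^2}\qquad(\vartheta>0)$$
for constants $c_G,b_G>0$. If $|m|\le B_0$ and both forecasts are clipped to $[-B_0,B_0]$, then
$$|\mathcal L-\mathcal L^0|\le8B_0^2N_{\rm gain}\,e^{-\alpha h},\qquad \alpha=c_G\Delta_{\rm split}^2/(4b_G^2).$$

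These are SD's constants. The factor $\Gamma$ is bounded in $L$ when its argument is below 1, equals $L$ at 1, and grows exponentially above 1.

## 4 Comparison and Sharpness

### 4.1 Comparison with the original proof

The table lists the steps that change. Result numbers in the middle column refer to SD's appendix.

| Task | SD | This paper |
|---|---|---|
| Winning interval, optimal memory, stability | Three second-derivative arguments, one through strong convexity (A.3, A.5, A.11) | One algebraic identity |
| Ridge and frozen-feature risk | Two expansions that carry imbalance, curvature, and score terms, each with two Young inequalities (A.4, A.6) | $\widehat\beta=G\bar\beta+Aw$ and the triangle inequality |
| Four architectures | Four separate arguments (A.12–A.15) | One recursion and one readout estimate, with a step bound for each model |
| Softmax | A Jacobian bound through a variance inequality, integrated along a path (A.15) | One comparison of odds |

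### 4.2 Sharpness of the memory bound

**Design.** Suppose $h_*\in\mathcal H$, and take $\mathcal L=\max\{F-\bar\epsilon,\ F(h_*)+\bar\epsilon\}$. This curve is within $\bar\epsilon$ of $F$.

**Results.** Its minimizers are the points with $F(h)-F(h_*)\le2\bar\epsilon$. By (1), these are exactly the points allowed by (7). So (7) cannot be improved from a uniform error bound alone.

For example, $J=0$, $Q=4$, and $V=24$ give

$$
\mathcal E(h)-B=(h+1)^2+24/h=21+(1+6/h)(h-2)^2.
$$

With $\bar\epsilon=3/2$ and $\mathcal H=[1,\infty)$, inequality (7) gives $\widehat h\in[(\sqrt{57}-5)/2,\,3]\approx[1.27,3]$. The original bound gives $[1,\,2+\sqrt3]\approx[1,3.73]$.

## 5 Conclusion

The main results of SD follow from the bias–variance identity, a completed square, and one error recursion. Their arguments were already elementary, so the gain lies in fewer and more direct steps.

**Limitations and future work.** Like SD, we assume the risk expansion (3) outside the exact ridge setting, and we assume the split margins and weight movements in Proposition 5. Deriving these from a training algorithm is a separate problem. We do not address SD's empirical findings or their appendix-only spectral refinements (A.9–A.10), which their main propositions do not use.

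## AI Use Statement

This paper was written by an AI model (Claude). The proofs have not been checked by a proof assistant.

## References

Capponi, A., Huang, C., Sidaoui, J. A., Wang, K., and Zou, J. (2025). The nonstationarity-complexity tradeoff in return prediction. arXiv:2512.23596.

Cárdenas-Barrón, L. E. (2001). The economic production quantity (EPQ) with shortage derived algebraically. *International Journal of Production Economics*, 70(3), 289–292.

Cohen, S. N. and Fausti, E. (2023). Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413.

Hairer, E., Nørsett, S. P., and Wanner, G. (1993). *Solving Ordinary Differential Equations I*, 2nd ed. Springer.

Hsu, D., Kakade, S. M., and Zhang, T. (2012). Random design analysis of ridge regression. *COLT*. arXiv:1106.2363.

Inoue, A., Jin, L., and Rossi, B. (2017). Rolling window selection for out-of-sample forecasting with time-varying parameters. *Journal of Econometrics*, 196(1), 55–67.

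Krogh, A. and Vedelsby, J. (1995). Neural network ensembles, cross validation, and active learning. *Advances in Neural Information Processing Systems 7*.

Murphy, A. H. (1988). Skill scores based on the mean square error and their relationships to the correlation coefficient. *Monthly Weather Review*, 116, 2417–2424.

Neyshabur, B., Bhojanapalli, S., and Srebro, N. (2018). A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*. arXiv:1707.09564.

Omar, M., Zubir, M. B., and Moin, N. H. (2010). An alternative approach to analyze economic ordering quantity and economic production quantity inventory problems using the completing the square method. *Computers & Industrial Engineering*.

Pesaran, M. H. and Timmermann, A. (2007). Selection of estimation window in the presence of breaks. *Journal of Econometrics*, 137(1), 134–161.

Singh, M. S. (2026). Finite-cadence refresh equilibria for streaming prior-anchored ridge: A closed-form forgetting window and spectral correction. arXiv:2611.14586.

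Song, D. and Ding, X. (2026). Decomposing rank reversals under temporal nonstationarity: Alignment, aggressiveness, and instability. arXiv:2611.04116.

## Appendix A: Lemmas and Proofs

Sections A.1–A.4 prove the statements of Sections 3.1–3.4. Each lemma appears where it is first needed.

### A.1 Score decomposition

**Lemma A.1 (bias and variance).** For a random vector $Z$ and a fixed $\mathsf M\succeq0$,

$$
\operatorname E\|Z\|_{\mathsf M}^2=\|\operatorname EZ\|_{\mathsf M}^2+\operatorname{tr}(\mathsf M\operatorname{Var}Z).
$$

**Proof.** Multiply $\operatorname E[ZZ^\top]=(\operatorname EZ)(\operatorname EZ)^\top+\operatorname{Var}Z$ by $\mathsf M$ and take traces. ∎

**Proof of Proposition 1.** Apply Lemma A.1 with $\mathsf M=I$ to $Z=(\gamma\mathbf p_m-\mathbf y)/\|\mathbf y\|$, with $m$ uniform. This gives

$$
1-\mathcal S(\gamma)=(1-2\gamma ag+\gamma^2g^2)+\gamma^2u,
$$

which is (2). The maximization claims follow from $\mathcal S(\gamma)=c^2/q-q(\gamma-c/q)^2$. For the ensemble, take $\bar{\mathbf p}$ as the only replicate. ∎

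### A.2 Phase boundary

**Lemma A.2 (completed square).** Let $F(h)=C+V/h+Kh+Wh^2$ with $V,W>0$, and put $D(s)=K+2Ws-V/s^2$. For all $h,s>0$,

$$
F(h)-F(s)=D(s)(h-s)+\Big(W+\frac V{hs^2}\Big)(h-s)^2.\tag{8}
$$

The function $D$ has exactly one positive zero $h_*$, with $D<0$ before it and $D>0$ after it. In particular, (1) holds, $h_*$ is the unique minimizer of $F$, and $F$ is strictly convex.

**Proof.** Substitute

$$
h^2-s^2=2s(h-s)+(h-s)^2,\qquad \frac1h-\frac1s=-\frac{h-s}{s^2}+\frac{(h-s)^2}{hs^2}
$$

into $F(h)-F(s)$ to get (8). The function $D$ increases strictly and continuously from $-\infty$ to $+\infty$, and $s=h_*$ gives (1). By (8), each point of the graph of $F$ has a supporting line that touches only there, which gives strict convexity. ∎

**Proof of Proposition 2.** The difference $\mathcal L_1-\mathcal L_0$ is within $r_0+r_1$ of $F_1-F_0=\phi-\Delta_0$. This proves (a).

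For (b), Lemma A.2 applied to $\phi$ gives convexity, the minimizer, and the first two cases. In the third case, the cubic $P(h)=h(\phi(h)-\Delta_0)$ has signs $-,+,-,+$ at $-\infty,0,h_{\rm cost},+\infty$. It thus has one simple root in each gap. On $h>0$, it is negative exactly between the last two roots.

If $\Delta K=0$, then $\Delta V=2\Delta Wh_{\rm cost}^3$ and $\phi_{\min}=3\Delta Wh_{\rm cost}^2$, which give the stated formulas. ∎

### A.3 Ridge risk and optimal memory

**Proof of Proposition 3(a).** The definition of $w$ says that $h^{-1}\sum_jx_jy_j=S\bar\beta+w$. Hence

$$
\boxed{\widehat\beta=G\bar\beta+Aw.}
$$

Lemma A.1 with $Z=\beta-\widehat\beta=(I-G)\beta+\mu G\dot\beta-Aw$ gives (4).

The bias has norm at most $\sqrt B+\mu\sqrt Q+\rho$ by the triangle inequality. The trace is at most $V/h$ because $A\mathsf MA\succeq0$. This is the first line of (5). The second line is the Cauchy–Schwarz inequality, since the reciprocals of its three weights sum to one. ∎

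**Proof of Proposition 3(b).** With $\rho=0$, expanding (4) gives the stated risk. It has the form in Lemma A.2 with $K=J+Q/2$ and $W=Q/4$, so

$$
D(s)=J+(s+1)Q/2-V/s^2.
$$

The equation $D(h_*)=0$ is (6). Raising $J$ raises the increasing function $D$ and so lowers its zero.

Equation (6) rearranges to $h_{\rm cube}^3=h_*^2(h_*+1+2J/Q)$. Dividing by $h_*^3$ gives the limit. For $J=0$, it gives $h_*^3<h_{\rm cube}^3=h_*^3+h_*^2<(h_*+\frac13)^3$. ∎

### A.4 Transfer bounds for trees and neural networks

**Proof of Proposition 4.** The triangle inequality for the norm $(\operatorname E\|\cdot\|^2)^{1/2}$ gives $|\sqrt{\mathcal L}-\sqrt{\mathcal L^0}|\le\delta$. Multiplying by $\sqrt{\mathcal L}+\sqrt{\mathcal L^0}\le2\sqrt{\mathcal L^0}+\delta$ proves (a).

Part (b) is Proposition 2(a), because $|\mathcal L_k-F_k|\le r_k+\epsilon_k$.

In (c), the signs of $D$ and the choice of $s$ give $D(s)(h-s)\ge0$ on $\overline{\mathcal H}$. By (8), $s$ is the unique minimizer there. For every $h\in\mathcal H$,

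$$
F(\widehat h)\le\mathcal L(\widehat h)+\bar\epsilon\le\mathcal L(h)+\bar\epsilon\le F(h)+2\bar\epsilon.
$$

Taking the infimum over $h$ gives $F(\widehat h)-F(s)\le2\bar\epsilon$, and (8) turns this into (7). ∎

**Lemma A.3 (composition).** Let $\omega_i=T_i(\omega_{i-1})$, where the $T_i$ are maps between metric spaces and $T_i$ is $\varrho_i$-Lipschitz for $i\ge2$. Let $\omega_i^0$ be any sequence with $\omega_0^0=\omega_0$ and step errors $d(T_i(\omega_{i-1}^0),\omega_i^0)\le e_i$. Then

$$
d(\omega_n,\omega_n^0)\le\sum_{i=1}^ne_i\prod_{j=i+1}^n\varrho_j.
$$

**Proof.** Write $d_i=d(\omega_i,\omega_i^0)$. Then $d_1\le e_1$, and the triangle inequality gives $d_i\le\varrho_id_{i-1}+e_i$. Iterate. ∎

**Proof of Proposition 5.** For any of the networks, $f-f^0=(\theta-\theta^0)^\top\varphi^0+\theta^\top(\varphi-\varphi^0)$. It suffices to show $\|\varphi^0\|\le R$ and $\|\varphi-\varphi^0\|\le E$. We apply Lemma A.3 to the trained steps $T_i$ and the surrogate states $\omega_i^0$.

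*RNN.* The inequality $\|s_\ell^0\|\le\chi\|s_{\ell-1}^0\|+bB_x$ gives $\|s_\ell^0\|\le R$ for $\ell\le L$. Each of the $L$ steps is $\chi$-Lipschitz and has error at most $e_{\mathsf W}R+e_{\mathsf U}B_x$.

*LSTM.* We have $\|s_\ell^0\|\le\sqrt p$. Also $\|c_\ell^0\|_\infty\le\rho_f\|c_{\ell-1}^0\|_\infty+1$, so $\|c_\ell^0\|_\infty\le1/(1-\rho_f)$. Starting from a surrogate state, the two cell updates therefore differ by at most $E_c$. Since $\tanh$ is 1-Lipschitz and bounded by 1, the hidden updates differ by at most $E_c+e_{\mathsf o}$. Each of the $L$ steps is thus $\varrho$-Lipschitz with error at most $2E_c+e_{\mathsf o}$.

*Transformer.* Let $\pi$ and $\pi^0$ be the attention weights of one head. If they differ, put $I=\{\ell:\pi_\ell>\pi_\ell^0\}$, a nonempty proper subset. The log-odds $\log(\sum_{\ell\in I}e^{\xi_\ell}/\sum_{\ell\notin I}e^{\xi_\ell})$ move by at most $2e_\xi$. The logistic function is $\frac14$-Lipschitz, so

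$$
\|\pi-\pi^0\|_1=2\big(\pi(I)-\pi^0(I)\big)\le e_\xi.
$$

Hence $z_r-z_r^0=\sum_\ell\pi_\ell(v_{r\ell}-v_{r\ell}^0)+\sum_\ell(\pi_\ell-\pi_\ell^0)v_{r\ell}^0$ has norm at most $e_v+B_ve_\xi$. Also $\|z_r^0\|\le B_v$, which gives $\|\varphi^0\|\le R$. There are two steps. Forming the stacked heads has error at most $\sqrt N(e_v+B_ve_\xi)$. Applying $O$ is $N_O$-Lipschitz with error at most $\sqrt N\,e_OB_v$.

*Boosted trees.* Fix the data. Take the partially built ensemble as the state and one greedy decision, with any resulting leaf update, as a step. In the discrete metric, every step is 1-Lipschitz. If every $\widehat G_i$ differs from its mean by less than $\Delta_{\rm split}/2$, all step errors vanish, so $f=f^0$. By the union bound, this condition fails with probability at most $2N_{\rm gain}e^{-\alpha h}$. Both squared losses lie in $[0,4B_0^2]$, which gives the claim. ∎

**Two consequences for trees.** With a fixed topology and zero initial prediction, each squared-loss boosting stage with an $\ell_2$ leaf penalty adds a fixed linear function of the current residual. The unclipped surrogate forecast on $n_*$ evaluation points is therefore $T\mathbf y$, where $T$ is fixed and $\mathbf y$ is the training response. Lemma A.1 gives its risk as

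$$
n_*^{-1}\|T\operatorname E\mathbf y-m\|^2+n_*^{-1}\operatorname{tr}\big(T\operatorname{Var}(\mathbf y)T^\top\big),
$$

with the Euclidean norm. If $\operatorname{Var}(\mathbf y)\preceq\kappa\sigma^2I$, splitting $\operatorname E\mathbf y$ into current mean, drift, and remainder gives SD's fixed-topology bound by the same two inequalities as (5). Clipping to an interval that contains the target can only lower this risk.

Finally, adding a selection penalty $C'e^{-\alpha h}$ with $C'>0$ to $F$ changes its slope from $D(h)$ to $D(h)-\alpha C'e^{-\alpha h}$. The new slope is smaller and still increases from $-\infty$ to $+\infty$. The minimizer of the penalized upper bound therefore lies at a longer memory.
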